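\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Stochastic maximum principle with a second-order transversality condition at an optimally chosen stopping time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We study a controlled stochastic differential equation whose cost contains a term evaluated at a stopping time. The control domain need not be convex, and the diffusion coefficient is controlled and may degenerate. The coefficients are deterministic, time independent and twice differentiable in the state, with bounds uniform in the control. For a prescribed stopping time, we obtain Peng's maximum principle without discretising that time. Our main result concerns a stopping time that is optimised together with the control. In this case the second-order adjoint process can be increased by a nonnegative matrix process, which is a supermartingale along the linearised flow in the directions of the noise. The maximised generalised Hamiltonian then equals an explicit martingale at every positive time. At the stopping time, this gives a stochastic form of Pontryagin's transversality condition, and it adds a nonnegative term to Peng's inequality at earlier times. We also treat inequality constraints in expectation. In an example, the new condition excludes pairs in which the control and the stopping time are each optimal for the other.

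\textbf{Keywords}: stochastic maximum principle; stopping time; second-order adjoint equation; transversality condition; degenerate diffusion

\textbf{MSC2020}: 93E20; 49K45; 60G40

\section{Introduction}

Many investment and production models are governed by an equation
\begin{equation}\label{state}
X^u(t)=x_0+\int_0^t b(X^u(r),u(r))dr+\int_0^t\sigma(X^u(r),u(r))dW(r),
\end{equation}
and involve a lump cost paid at a stopping time $\tau\le T$, such as the date on which an asset is sold. We measure performance by
\begin{equation}\label{cost}
J(u,\tau)=\E\Big[\int_0^\tau f(X^u(t),u(t))dt+\Psi(X^u(\tau))+\int_\tau^T g(X^u(t),u(t))dt\Big].
\end{equation}
The choice $g=f$ gives the cost functional of Yang \cite{Y18}. The choice $g=0$ gives control with discretionary stopping.

For a constant terminal time and a general control domain, the maximum principle is due to Peng \cite{P90}; see also \cite{YZ99}. Yang \cite[Theorem 3.1]{Y18} prescribes $\tau$, rounds it up to a grid, and obtains a principle of this type for the rounded problem. Huang, Li and Yong \cite{HLY} treat a prescribed stopping time exactly, with a convex control domain. They observe that the usual perturbations do not apply directly to the pair $(u,\tau)$, and for linear quadratic systems they optimise $\tau$ in a second step. Other principles concern several random terminal times \cite{CD}, liquidation with a control-dependent terminal time \cite{CZ}, and deterministic horizons defined through the mean of the state \cite{Y19,SY}. More recently, Hu, Liu and Tang \cite{HLT} used adjoint equations with finite-variation drivers in singular control. Ben-Gherbal and Kebiri \cite{BK} studied costs given by reflected backward equations, by a variational approach that retains residual reflection terms.

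If $(\bar u,\bar\tau)$ minimises (\ref{cost}), one may freeze $\bar\tau$ and vary only the control. This loses information. A spike of length $\eps$ in the diffusion coefficient moves the state by order $\sqrt\eps$, and adapting the stopping time to that displacement can save an amount of order $\eps$. This is the order of Peng's inequality itself. The loss is also visible at $\bar\tau$. In a deterministic problem with $g=0$, the maximised Hamiltonian vanishes at an interior optimal terminal time \cite{PBGM}. With $\mathcal L^u$ the generator of (\ref{state}), the literal stochastic analogue is $\inf_u(\mathcal L^u\Psi+f)=0$ at $\bar X(\bar\tau)$. This is false, even in pure optimal stopping.

We show that one random matrix accounts for both effects. Suppose that Assumptions \ref{A1} and \ref{A2} hold and, for simplicity, that $g=0$. Then there is a matrix $\Lambda(\bar\tau)\ge0$ such that
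\begin{equation}\label{introtrans}
\inf_{u\in U}\Big\{\mathcal L^u\Psi+f+\tfrac12\tr\big(\sigma^\T\Lambda(\bar\tau)\sigma\big)\Big\}(\bar X(\bar\tau),u)=0
\quad\text{on }\{0<\bar\tau<T\},
\end{equation}
and Peng's inequality remains valid when the terminal value $-\Psi_{xx}$ of the second-order adjoint process is raised to $-\Psi_{xx}+\Lambda(\bar\tau)$. Corollary \ref{cor} gives the precise statement for general $g$. It follows from Theorem \ref{main}, which constructs $\Lambda(t)$ for all $t\in(0,T]$. We assume no ellipticity, no convexity, and no regularity of the value function or of a stopping boundary. To our knowledge, this strengthening of Peng's principle is new. For comparison, if the value function $V$ of a fixed-horizon problem is smooth, then Peng's process satisfies $P\le -V_{xx}$, possibly strictly; see Zhou \cite{Z91} and \cite[Chapter 5]{YZ99}. The process $P+\Lambda$ is a substitute for $-V_{xx}$, built from the adjoint processes alone.

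In the proof we combine a spike variation with a change of clock and a small change of probability measure. The change of measure reacts to the Brownian increment over the spike. It alters the joint law of the state and the stopping time, although $\bar\tau$ is kept as a function on the sample space. Several ingredients have a history. Variation of the clock is a classical deterministic method \cite{DM}. Girsanov variations and spans of transported noise directions appear in Bismut \cite{B81}, and Krylov's quasiderivatives \cite{K04} use changes of both time and measure. Our construction of $\Lambda$ from a singular linear quadratic problem is modelled on the deterministic theory in \cite{JS,M75}.

Section 2 formulates the problems. Section 3 states and proves the maximum principles. Section 4 treats constraints and gives an example, and Section 5 concludes.

\section{The optimal control problem}

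Let $W=(W(t))_{t\ge0}$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\PP)$, with augmented natural filtration $(\F_t)$. We write $\E_t=\E[\,\cdot\,|\F_t]$. In this filtration, martingales are continuous and stopping times are predictable. Fix $T>0$, $x_0\in\R^m$ and a nonempty separable metric space $U$. Let $\mathcal U$ be the set of progressively measurable $U$-valued processes, and $\mathcal T$ the set of stopping times with values in $[0,T]$. The data are
\[
b:\R^m\times U\to\R^m,\quad \sigma=(\sigma^1,\dots,\sigma^d):\R^m\times U\to\R^{m\times d},\quad
f,g:\R^m\times U\to\R,\quad\Psi:\R^m\to\R .
\]
For vectors or matrices we write $\langle v,w\rangle=\tr(v^\T w)$ and $M[v]=\tr(v^\T Mv)$. Thus $\mathcal L^u\Psi=\langle b,\Psi_x\rangle+\frac12\Psi_{xx}[\sigma]$.

\begin{assumption}\label{A1}
The functions $b,\sigma,f,g$ are continuous in $(x,u)$, and $b,\sigma$ are Lipschitz in $x$, uniformly in $u$.
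\end{assumption}

\begin{assumption}\label{A2}
Each $\varphi\in\{b,\sigma,f,g,\Psi\}$ is twice differentiable in $x$. There are constants $C,n_0$ and a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that, for all $x,x',u$,
\begin{gather*}
|\varphi(x,u)|+|\varphi_x(x,u)|+|\varphi_{xx}(x,u)|\le C(1+|x|)^{n_0},\\
|\varphi_{xx}(x,u)-\varphi_{xx}(x',u)|\le(1+|x|+|x'|)^{n_0}\varpi(|x-x'|).
\end{gather*}
\end{assumption}

Assumption \ref{A2} is a quantitative version of the differentiability hypothesis of \cite{Y18}; its bounds control the Taylor remainders. Both assumptions are in force throughout. Equation (\ref{state}) then has a unique solution, and $\sup_{t\le T}|X^u(t)|$ has moments of every order, uniformly in $u$. We consider two problems.

\medskip
\noindent\textbf{Problem (P)}. For a prescribed $\bar\tau\in\mathcal T$, minimise $J(\cdot,\bar\tau)$ over $\mathcal U$.

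\noindent\textbf{Problem (F)}. With the stopping time free, minimise $J$ over $\mathcal U\times\mathcal T$.
\medskip

Our variations will change the underlying Brownian motion. A \emph{weak pair} consists of a progressively measurable control and a stopping time bounded by $T$, on any filtered probability space that carries a Brownian motion relative to its filtration. Its cost is again defined by (\ref{state}) and (\ref{cost}). The following fact is standard in substance.

\begin{lemma}\label{weak}
The cost of every weak pair is at least $\inf_{\mathcal U\times\mathcal T}J$.
\end{lemma}

\noindent\textbf{Proof:} A progressively measurable control is a limit, in $dt\times d\PP$-measure, of adapted controls that take finitely many values and are constant between the points of a deterministic grid \cite[Section 3.2]{K80}. We let the mesh tend to zero and round the stopping time up to the grid. By Gronwall's inequality the states converge, uniformly in time, in every $L^k$. Hence the costs converge.

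It therefore suffices to consider a fixed grid and a finite subset of $U$. This is a finite-horizon Markov decision problem with finitely many actions. Its state records $X$ and whether stopping has occurred. Brownian increments are independent of the past, so the transition laws and expected one-step costs do not depend on the filtered space. Backward induction gives a Borel feedback rule whose cost is no larger than that of any adapted rule. Applied with $W$, this rule defines an element of $\mathcal U\times\mathcal T$. \hfill$\Box$

\begin{remark}\label{time}
Since $\sigma$ may degenerate, time can be included as a state coordinate. This covers time-dependent data that satisfy the assumptions in the variable $(t,x)$.
\end{remark}

\section{Stochastic maximum principle}

Fix $(\bar u,\bar\tau)\in\mathcal U\times\mathcal T$, with state $\bar X$. A bar over a function denotes evaluation at $(\bar X(t),\bar u(t))$. The running cost and the Hamiltonian are
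\begin{gather*}
\phi(t,x,u)=f(x,u)1_{\{t\le\bar\tau\}}+g(x,u)1_{\{t>\bar\tau\}},\\
H(t,x,u)=\langle b(x,u),p(t)\rangle+\langle\sigma(x,u),q(t)\rangle-\phi(t,x,u).
\end{gather*}
The adjoint equations of first and second order are, for $0\le t\le T$,
\begin{align}
p(t)&=-\Psi_x(\bar X(\bar\tau))1_{\{t\le\bar\tau\}}+\int_t^T\bar H_x\,dr-\int_t^Tq\,dW,\label{adj1}\\
P(t)&=-\Psi_{xx}(\bar X(\bar\tau))1_{\{t\le\bar\tau\}}+\int_t^TF\,dr-\sum_{j=1}^d\int_t^TQ^jdW^j,\label{adj2}
\end{align}
where
\[
F=\bar b_x^\T P+P\bar b_x+\sum_{j=1}^d\big((\bar\sigma_x^j)^\T P\bar\sigma_x^j+(\bar\sigma_x^j)^\T Q^j+Q^j\bar\sigma_x^j\big)+\bar H_{xx}.
\]
Subtracting $\Psi_x(\bar X(\bar\tau))1_{\{\bar\tau<t\}}$ from $p$ turns (\ref{adj1}) into an ordinary linear backward equation, and likewise for $P$. So there are unique adapted solutions, $P$ and $Q^j$ are symmetric, and
\[
\sup_{t\le T}(|p|+|P|)+\int_0^T(|q|^2+|Q|^2)dt
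\]
has moments of every order. The processes $p,P$ are left-continuous. With $p(T+)=0$ and $P(T+)=0$, their only jumps are
\[
p(\bar\tau)=p(\bar\tau+)-\Psi_x(\bar X(\bar\tau)),\qquad P(\bar\tau)=P(\bar\tau+)-\Psi_{xx}(\bar X(\bar\tau)).
\]
Put $\delta\sigma(t,u)=\sigma(\bar X(t),u)-\bar\sigma(t)$. We begin with a prescribed stopping time.

\begin{theorem}\label{fixed}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\bar u$ solve Problem (P). Then, for a.e. $t$, almost surely,
\begin{equation}\label{peng}
\bar H(t)-H(t,\bar X(t),u)\ge\tfrac12P(t)[\delta\sigma(t,u)]\quad\text{for all }u\in U.
\end{equation}
\end{theorem}

For $g=f$ and $\bar\tau$ valued in a grid, this is the conclusion of \cite[Theorem 3.1]{Y18}. Removing the grid needs only Peng's method. We record the result as the benchmark for Problem (F).

Let $\Phi$ be the matrix solution of
\[
d\Phi=\bar b_x\Phi\,dt+\sum_{j=1}^d\bar\sigma_x^j\Phi\,dW^j,\qquad\Phi(0)=I .
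\]
It is invertible, and $\sup_{t\le T}(|\Phi|+|\Phi^{-1}|)$ has all moments. Set $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$ and
\[
S(t)=\operatorname{span}\big\{\Phi(t,r)\sigma^j(\bar X(r),u):\ 0\le r\le t,\ u\in U,\ 1\le j\le d\big\}.
\]
For a symmetric matrix $\Pi$, the generalised Hamiltonian is
\[
G(t,u,\Pi)=\langle b(\bar X(t),u),p(t)\rangle+\tfrac12\Pi[\sigma(\bar X(t),u)]-\phi(t,\bar X(t),u).
\]
Finally, let $h(t)=\E_t[h(T)]$ be the continuous martingale with terminal value
\begin{equation}\label{hT}
h(T)=-1_{\{\bar\tau<T\}}\inf_{u\in U}g(\bar X(T),u)-1_{\{\bar\tau=T\}}\inf_{u\in U}\big(\mathcal L^u\Psi+f\big)(\bar X(T),u).
\end{equation}
We can now state our main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $(\bar u,\bar\tau)$ solve Problem (F). Then there is an adapted left-continuous process $\Lambda(t)$, $0<t\le T$, of symmetric nonnegative definite matrices with the following properties.

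\textup{(i)} For every $s\in(0,T)$, every stopping time $\rho$ with values in $[s,T]$, and every $\F_s$-measurable vector $v\in S(s)$,
\begin{equation}\label{super}
\E_s\big[\Lambda(\rho)[\Phi(\rho,s)v]\big]\le\Lambda(s)[v]\quad\text{a.s.}
\end{equation}

\textup{(ii)} For a.e. $t$, almost surely, the columns of $q(t)-(P(t)+\Lambda(t))\bar\sigma(t)$ are orthogonal to $S(t)$, the point $\bar u(t)$ maximises $G(t,\cdot,P(t)+\Lambda(t))$, and
\begin{equation}\label{strong}
\bar H(t)-H(t,\bar X(t),u)\ge\tfrac12\big(P(t)+\Lambda(t)\big)[\delta\sigma(t,u)]\quad\text{for all }u\in U.
\end{equation}

\textup{(iii)} Almost surely,
\begin{equation}\label{energy}
\sup_{u\in U}G(t,u,P(t)+\Lambda(t))=h(t)\quad\text{for every }t\in(0,T].
\end{equation}
\end{theorem}

Since (\ref{energy}) has no exceptional times, we may evaluate it at $\bar\tau$. We may also combine (\ref{strong}) with (\ref{super}) for $\rho=\bar\tau\vee t$. This gives the following corollary.

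\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, the matrix $\Lambda(\bar\tau)\ge0$ satisfies the transversality condition
\begin{equation}\label{trans}
\sup_{u\in U}G\big(\bar\tau,u,P(\bar\tau)+\Lambda(\bar\tau)\big)=-\E_{\bar\tau}\Big[\inf_{u\in U}g(\bar X(T),u)\Big]\quad\text{a.s. on }\{0<\bar\tau<T\}.
\end{equation}
Moreover, for each $u\in U$ and a.e. $t$, almost surely on $\{t<\bar\tau\}$,
\begin{equation}\label{jump}
\bar H(t)-H(t,\bar X(t),u)\ge\tfrac12P(t)[\delta\sigma(t,u)]+\tfrac12\E_t\big[\Lambda(\bar\tau)[\Phi(\bar\tau,t)\delta\sigma(t,u)]\big].
\end{equation}
\end{corollary}

\begin{remark}
If $g=0$, then $p(\bar\tau+)=0$ and $P(\bar\tau+)=0$, so (\ref{trans}) is (\ref{introtrans}). If also $\sigma=0$, it is Pontryagin's condition. If $m=1$ and $\inf_u|\sigma(\bar X(\bar\tau),u)|>0$, then (\ref{trans}) determines $\Lambda(\bar\tau)$:
\[
P(\bar\tau)+\Lambda(\bar\tau)=2\inf_{u\in U}\frac{h(\bar\tau)+f(\bar X(\bar\tau),u)-b(\bar X(\bar\tau),u)p(\bar\tau)}{|\sigma(\bar X(\bar\tau),u)|^2}.
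\]
When $\Lambda(\bar\tau)$ is square integrable, It\^o's formula shows that (\ref{jump}) is (\ref{peng}) with $-\Psi_{xx}$ replaced by $-\Psi_{xx}+\Lambda(\bar\tau)$ in (\ref{adj2}). In general we assert no integrability beyond (\ref{super}).
\end{remark}

We now describe the variations. Fix $s\in[0,T)$, $A\in\F_s$, $u\in U$ and a real number $\alpha\ne0$. For small $\eps>0$, let $O_\eps=(s,s+\eps]\times A$, $\xi=W(s+\eps)-W(s)$, and
\[
(u^\eps,\alpha^\eps)=(u,\alpha)\ \text{ on }O_\eps,\qquad(u^\eps,\alpha^\eps)=(\bar u,1)\ \text{ elsewhere}.
\]
Let $\theta^\eps$ be a progressively measurable $\R^d$-valued process with
\begin{equation}\label{theta}
|\theta^\eps(t)|\le C(\sqrt\eps+|\xi|)1_{(s+\eps,T]}(t),
\end{equation}
and put $L^\eps=\exp(\int_0^T\langle\theta^\eps,dW\rangle-\frac12\int_0^T|\theta^\eps|^2dt)$. Conditioning on $\F_{s+\eps}$ gives $\E L^\eps=1$ and, for each real $k$,
\[
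\E(L^\eps)^k\le\E\exp\big(C_k(\eps+|\xi|^2)\big)\to1\quad\text{as }\eps\to0.
\]
Thus $L^\eps\to1$ in every $L^k$. By H\"older's inequality, moment estimates of all orders pass between $\PP$ and $\PP^\eps=L^\eps\PP$ as $\eps\to0$. Under $\PP^\eps$, the process $W^\eps=W-\int_0^\cdot\theta^\eps dt$ is a Brownian motion. Define
\begin{gather*}
dX^\eps=(\alpha^\eps)^2b(X^\eps,u^\eps)dt+\alpha^\eps\sigma(X^\eps,u^\eps)dW^\eps,\qquad X^\eps(0)=x_0,\\
J^\eps=\E^\eps\Big[\int_0^T(\alpha^\eps)^2\phi(t,X^\eps,u^\eps)dt+\Psi(X^\eps(\bar\tau))\Big].
\end{gather*}
To expand $J^\eps$, we set
\begin{gather*}
H^\alpha=\alpha^2(\langle b,p\rangle-\phi)+\alpha\langle\sigma,q\rangle,\qquad\delta_\alpha\sigma(t,u)=\alpha\sigma(\bar X(t),u)-\bar\sigma(t),\\
D(t,u,\alpha)=\bar H(t)-H^\alpha(t,\bar X(t),u)-\tfrac12P(t)[\delta_\alpha\sigma(t,u)].
\end{gather*}
Let $Z$ be given by the martingale representation
\begin{equation}\label{Z}
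\int_0^T\bar\phi\,dt+\Psi(\bar X(\bar\tau))=J(\bar u,\bar\tau)+\int_0^T\langle Z,dW\rangle .
\end{equation}

\begin{lemma}\label{expand}
Let $y(0)=0$ and
\begin{equation}\label{y}
dy=(\bar b_xy-\bar\sigma\theta^\eps)dt+\sum_{j=1}^d\big(\bar\sigma_x^jy+1_{O_\eps}\delta_\alpha\sigma^j(t,u)\big)dW^j .
\end{equation}
Then
\begin{equation}\label{expansion}
\begin{split}
J^\eps-J(\bar u,\bar\tau)={}&\E\int_s^{s+\eps}1_AD(t,u,\alpha)dt+\E^\eps\int_0^T\langle Z+\bar\sigma^\T p,\theta^\eps\rangle dt\\
&-\E\int_0^Ty^\T(q-P\bar\sigma)\theta^\eps dt+o(\eps).
\end{split}
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Put $\Delta=X^\eps-\bar X$ and
\[
\Delta b=(\alpha^\eps)^2b(X^\eps,u^\eps)-\bar b,\quad\Delta\sigma=\alpha^\eps\sigma(X^\eps,u^\eps)-\bar\sigma,\quad\Delta\phi=(\alpha^\eps)^2\phi(t,X^\eps,u^\eps)-\bar\phi .
\]
Then
\[
d\Delta=(\Delta b-\bar\sigma\theta^\eps)dt+\Delta\sigma\,dW^\eps=(\Delta b-\bar\sigma\theta^\eps-\Delta\sigma\,\theta^\eps)dt+\Delta\sigma\,dW.
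\]
Let $K$ denote a constant multiple of a power of $1+\sup_t(|\bar X|+|X^\eps|+|p|+|P|)$. Its moments stay bounded as $\eps\to0$. We have
\[
|\Delta b-\bar b_x\Delta|\le K(|\Delta|^2+1_{O_\eps}),\qquad
|\Delta\sigma^j-\bar\sigma^j_x\Delta-1_{O_\eps}\delta_\alpha\sigma^j|\le K(|\Delta|^2+1_{O_\eps}|\Delta|).
\]
Also $|\Delta\sigma\,\theta^\eps|\le C|\Delta||\theta^\eps|$, because $\theta^\eps=0$ on $O_\eps$. We apply the Burkholder--Davis--Gundy and Gronwall inequalities, first to $\Delta$ under $\PP^\eps$ using the Lipschitz condition, and then to $\Delta-y$ under $\PP$. This gives, in every $L^k$,
\begin{equation}\label{orders}
\sup_t|\Delta|=O(\sqrt\eps),\qquad\sup_t|\Delta-y|=O(\eps).
\end{equation}
By (\ref{Z}) and Taylor's formula, with the derivatives of $\Psi$ taken at $\bar X(\bar\tau)$,
\begin{equation}\label{taylor}
J^\eps-J(\bar u,\bar\tau)=\E^\eps\Big[\int_0^T\big(\langle Z,\theta^\eps\rangle+\Delta\phi\big)dt+\langle\Psi_x,\Delta(\bar\tau)\rangle+\tfrac12\Psi_{xx}[\Delta(\bar\tau)]\Big]+o(\eps).
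\end{equation}
The processes $\langle p,\Delta\rangle$ and $P[\Delta]$ vanish at $0$ and at $T+$. At $\bar\tau$ they jump by $\langle\Psi_x,\Delta(\bar\tau)\rangle$ and $\Psi_{xx}[\Delta(\bar\tau)]$. It\^o's formula under $\PP^\eps$ therefore gives
\begin{align*}
\E^\eps\langle\Psi_x,\Delta(\bar\tau)\rangle&=-\E^\eps\int_0^T\big(\langle q\theta^\eps-\bar H_x,\Delta\rangle+\langle p,\Delta b-\bar\sigma\theta^\eps\rangle+\langle q,\Delta\sigma\rangle\big)dt,\\
\E^\eps\Psi_{xx}[\Delta(\bar\tau)]&=-\E^\eps\int_0^T\Big(-F[\Delta]+2\Delta^\T P(\Delta b-\bar\sigma\theta^\eps)+P[\Delta\sigma]\\
&\hspace{3.5cm}+\sum_j\big(\theta^\eps_jQ^j[\Delta]+2\Delta^\T Q^j\Delta\sigma^j\big)\Big)dt.
\end{align*}
By the definition of $F$, the last integrand equals
\[
-\bar H_{xx}[\Delta]-2\Delta^\T P\bar\sigma\theta^\eps+1_{O_\eps}P[\delta_\alpha\sigma]+R_1.
\]
Moreover,
\[
\langle p,\Delta b\rangle+\langle q,\Delta\sigma\rangle-\Delta\phi=1_{O_\eps}\big(H^\alpha(t,\bar X,u)-\bar H\big)+\langle\bar H_x,\Delta\rangle+\tfrac12\bar H_{xx}[\Delta]+R_2,
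\]
where
\[
|R_1|+|R_2|\le K(1+|q|+|Q|)\Big(1_{O_\eps}|\Delta|+|\Delta|^2\big(\varpi(|\Delta|)+|\Delta|+|\theta^\eps|\big)\Big).
\]
By the Cauchy--Schwarz inequality, $\int_s^{s+\eps}(1+|q|+|Q|)dt=o(\sqrt\eps)$ in $L^2$. With (\ref{theta}), (\ref{orders}) and H\"older's inequality, this yields $\E^\eps\int_0^T(|R_1|+|R_2|)dt=o(\eps)$. On substitution in (\ref{taylor}), the terms in $\bar H_x$ and $\bar H_{xx}$ cancel, leaving
\[
J^\eps-J(\bar u,\bar\tau)=\E^\eps\int_0^T\Big(1_{O_\eps}D+\langle Z+\bar\sigma^\T p,\theta^\eps\rangle-\Delta^\T(q-P\bar\sigma)\theta^\eps\Big)dt+o(\eps).
\]
In the first term we use $\PP^\eps=\PP$ on $\F_{s+\eps}$. In the last term, replacing $\Delta$ by $y$ and $L^\eps$ by $1$ makes an error $o(\eps)$. \hfill$\Box$
\medskip

Let $\eta=(\bar b,\bar\sigma,\bar\phi,q)$. Call $s\in(0,T)$ \emph{regular} if $\PP(\bar\tau=s)=0$, $\eta(s)\in L^2$, and
\[
\frac1\eps\int_s^{s+\eps}\E|\eta(t)-\eta(s)|^2dt\to0\quad\text{as }\eps\to0.
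\]
Almost every $s$ is regular. For $\bar b,\bar\sigma,\bar\phi$, interpolation gives the same convergence with any finite exponent. At a regular time, $p$ and $P$ are continuous in every $L^k$. Hence, for every $(u,\alpha)$,
\begin{equation}\label{leb}
\frac1\eps\int_s^{s+\eps}D(t,u,\alpha)dt\to D(s,u,\alpha)\quad\text{in }L^1.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{fixed}.} Take $\alpha=1$, $\theta^\eps=0$ and $s$ regular. Then $J^\eps=J(u^\eps,\bar\tau)\ge J(\bar u,\bar\tau)$. By (\ref{expansion}) and (\ref{leb}), $\E[1_AD(s,u,1)]\ge0$ for all $A\in\F_s$. So $D(s,u,1)\ge0$ a.s. for all $u$ in a countable dense set, and then for all $u$ by continuity. \hfill$\Box$
\medskip

The next lemma is the only place where the freedom to choose the stopping time is used.

\begin{lemma}\label{compare}
If $(\bar u,\bar\tau)$ solves Problem (F), then
\[
J^\eps-J(\bar u,\bar\tau)+(\alpha^2-1)\eps\,\E[1_Ah(s)]\ge o(\eps).
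\]
\end{lemma}

\noindent\textbf{Proof:} Let $\tau'=\bar\tau$ on $\{\bar\tau<T\}$ and $\tau'=\infty$ otherwise. For $t\ge0$, put
\[
\ell(t,x,u)=(\mathcal L^u\Psi+f)(x,u)1_{\{t\le\tau'\}}+g(x,u)1_{\{t>\tau'\}}.
\]
Then $h(T)=-\inf_u\ell(T,\bar X(T),u)$. By separability, there is an $\F_T$-measurable $u^*$ with $\ell(T,\bar X(T),u^*)\le-h(T)+\eps$. We continue $X^\eps$ beyond $T$ with $(u^\eps,\alpha^\eps,\theta^\eps)=(u^*,1,0)$.

Let $\Gamma(t)=\int_0^t(\alpha^\eps)^2dr$ and $T_\eps=T-(\alpha^2-1)\eps1_A$. For small $\eps$, $T_\eps$ is a stopping time larger than $s+\eps$, and $\Gamma(T_\eps)=T$. By L\'evy's theorem,
\[
B(r)=\int_0^{\Gamma^{-1}(r)}\alpha^\eps dW^\eps
\]
is a Brownian motion for $\PP^\eps$ and the filtration $(\F_{\Gamma^{-1}(r)})$. The process $X^\eps\circ\Gamma^{-1}$ solves (\ref{state}) with noise $B$ and control $u^\eps\circ\Gamma^{-1}$. This control and the stopping time $\Gamma(\tau'\wedge T_\eps)$ form a weak pair. By It\^o's formula for $\Psi$, its cost is
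\[
\Psi(x_0)+\E^\eps\int_0^{T_\eps}(\alpha^\eps)^2\ell(t,X^\eps,u^\eps)dt.
\]
The same expression with $T$ in place of $T_\eps$ equals $J^\eps$. Lemma \ref{weak} thus gives, with an oriented integral,
\[
J(\bar u,\bar\tau)\le J^\eps+\E^\eps\int_T^{T_\eps}\ell(t,X^\eps,u^\eps)dt .
\]
For each $\omega$, the function $\ell$ is independent of $t$ near $T$. It is continuous in $x$ and has polynomial growth, both uniformly in $u$. If $T_\eps<T$, we bound $\ell$ from below by $\inf_u\ell$. If $T_\eps>T$, we use the choice of $u^*$. In both cases, (\ref{orders}) and uniform integrability show that the last expectation is at most
\[
\E[(T-T_\eps)h(T)]+o(\eps)=(\alpha^2-1)\eps\,\E[1_Ah(s)]+o(\eps).
\]
This proves the lemma. \hfill$\Box$
\medskip

We next optimise over the change of measure. Put
\[
\beta=\Phi^{-1}\bar\sigma,\qquad\gamma=\Phi^\T(q-P\bar\sigma).
\]
Let $\Theta_t$ be the space of bounded progressively measurable $\R^d$-valued processes on $[t,T]$. For $\theta\in\Theta_t$ and an $\F_t$-measurable vector $v$, define
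\begin{gather*}
I_t(v,\theta)=2v^\T\E_t\int_t^T\gamma\theta\,dr-2\E_t\int_t^T\Big(\int_t^r\beta\theta\,dr'\Big)^{\T}\gamma(r)\theta(r)\,dr,\\
\M_t(v)=\esssup_{\theta\in\Theta_t}I_t(v,\theta)\in[0,\infty].
\end{gather*}

\begin{lemma}\label{bounds}
Let $(\bar u,\bar\tau)$ solve Problem (F), and let $s$ be regular. For every $u\in U$ and $\alpha\ne0$,
\begin{equation}\label{upper}
\frac12\sum_{j=1}^d\M_s\big(\Phi(s)^{-1}\delta_\alpha\sigma^j(s,u)\big)\le D(s,u,\alpha)+(\alpha^2-1)h(s)\quad\text{a.s.}
\end{equation}
For every $\F_s$-measurable vector $v$ and every $j$,
\begin{equation}\label{lower}
\M_s(v)\ge2\langle v,\gamma^j(s)\rangle-\langle\beta^j(s),\gamma^j(s)\rangle\quad\text{a.s.}
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} First apply Lemmas \ref{expand} and \ref{compare} with initial time $0$, $A=\emptyset$, and $\theta^\eps=\pm\sqrt\eps\,\theta1_{(\eps,T]}$, where $\theta\in\Theta_0$. Dividing by $\sqrt\eps$ and letting $\eps\to0$ gives $\E\int_0^T\langle Z+\bar\sigma^\T p,\theta\rangle dt=0$. Hence $Z+\bar\sigma^\T p=0$ almost everywhere, and the second term in (\ref{expansion}) vanishes for every variation.

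Now take $\theta^1,\dots,\theta^d\in\Theta_s$, $A\in\F_s$, and
\[
\theta^\eps=1_A1_{(s+\eps,T]}\sum_{j=1}^d\xi_j\theta^j,\qquad v_j=\Phi(s)^{-1}\delta_\alpha\sigma^j(s,u).
\]
Since $s$ is regular, (\ref{y}) gives $y(s+\eps)=1_A\delta_\alpha\sigma(s,u)\xi+o(\sqrt\eps)$ in every $L^k$. For $t\ge s+\eps$, variation of constants gives
\[
\Phi(t)^{-1}y(t)=\Phi(s+\eps)^{-1}y(s+\eps)-\int_{s+\eps}^t\beta\theta^\eps dr.
\]
Consequently,
\[
\E\int_0^Ty^\T(q-P\bar\sigma)\theta^\eps dt=\sum_{i,j}\E[1_A\xi_i\xi_jN_{ij}]+o(\eps),\qquad
N_{ij}=\int_s^T\Big(v_i-\int_s^t\beta\theta^idr\Big)^{\T}\gamma\theta^jdt .
\]
In the expectation on the right we may replace $N_{ij}$ by $\E_{s+\eps}N_{ij}$, which tends to $\E_sN_{ij}$ in $L^2$. The variables $\xi_i\xi_j/\eps$ are bounded in $L^2$, are independent of $\F_s$, and have mean $1_{\{i=j\}}$. The sum is therefore $\frac\eps2\sum_j\E[1_AI_s(v_j,\theta^j)]+o(\eps)$. Lemmas \ref{expand} and \ref{compare}, with (\ref{leb}), now give
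\[
\E\Big[1_A\Big(D(s,u,\alpha)+(\alpha^2-1)h(s)-\frac12\sum_jI_s(v_j,\theta^j)\Big)\Big]\ge0 .
\]
Since $A$ and the $\theta^j$ are arbitrary, (\ref{upper}) follows.

For (\ref{lower}), take $\theta=\eps^{-1}e_j1_{(s,s+\eps]}$, where $e_j$ is the $j$th unit vector. Since $s$ is regular, the two conditional expectations in $I_s(v,\theta)$ converge in $L^1$ to $\gamma^j(s)$ and $\frac12\langle\beta^j(s),\gamma^j(s)\rangle$, respectively. \hfill$\Box$
\medskip

Without ellipticity, (\ref{upper}) bounds $\M_s$ only in some directions. The relevant directions form the spaces $\tilde S(t)=\Phi(t)^{-1}S(t)$. These spaces increase with $t$ and are constant on a left neighbourhood of every $t>0$. This is what allows us to take limits at every time.

\begin{lemma}\label{matrix}
Let $(\bar u,\bar\tau)$ solve Problem (F), and let $\mathbb D$ be a countable dense set of regular times. For each $t\in(0,T]$ there is an $\F_t$-measurable symmetric matrix $M(t)\ge0$ such that $\M_t(v)=M(t)[v]$ for all $\F_t$-measurable $v\in\tilde S(t)$. Moreover:

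\textup{(a)} Almost surely, $M(t-)=\lim_{r\uparrow t,\,r<t,\,r\in\mathbb D}M(r)$ exists for all $t\in(0,T]$.

\textup{(b)} For each $t$, $M(t-)\ge M(t)$ a.s., with equality for all but countably many $t$.

\textup{(c)} For $s\in(0,T)$, a stopping time $\rho\in[s,T]$ and an $\F_s$-measurable $v\in\tilde S(s)$, we have $\E_s[M(\rho-)[v]]\le M(s-)[v]$.
\end{lemma}

\noindent\textbf{Proof:} \emph{Step 1: two identities and an inequality.} The map $\M_t$ is local: if $v=w$ on a set of $\F_t$, then $\M_t(v)=\M_t(w)$ on that set. Since $I_t$ is a quadratic form in $(v,\theta)$,
\[
I_t(v+w,\theta+\theta')+I_t(v-w,\theta-\theta')=2I_t(v,\theta)+2I_t(w,\theta').
\]
The map $(\theta,\theta')\mapsto(\theta+\theta',\theta-\theta')$ is a bijection of $\Theta_t^2$. Also $I_t(cv,c\theta)=c^2I_t(v,\theta)$ for bounded $\F_t$-measurable scalars $c$. Taking essential suprema and using locality, we get
\begin{equation}\label{para}
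\M_t(v+w)+\M_t(v-w)=2\M_t(v)+2\M_t(w),\qquad\M_t(cv)=c^2\M_t(v)\ \text{ on }\{c\ne0\},
\end{equation}
for every $\F_t$-measurable $c$.

Let $s\le t$, and let $v$ be bounded and $\F_s$-measurable. Extending $\theta\in\Theta_t$ by zero gives $\E_sI_t(v,\theta)=I_s(v,\theta)\le\M_s(v)$. The family $\{I_t(v,\theta):\theta\in\Theta_t\}$ contains $0$. It is directed upwards, because elements of $\Theta_t$ can be pasted along sets of $\F_t$. Monotone convergence yields
\begin{equation}\label{sm}
\E_s[\M_t(v)]\le\M_s(v).
\end{equation}
By locality, this holds for every $\F_s$-measurable $v$.

\emph{Step 2: finiteness.} Enumerate as $v_1,v_2,\dots$ the vectors $\Phi(s)^{-1}\sigma^j(\bar X(s),u)$ with $s\in\mathbb D$, $1\le j\le d$, and $u$ in a countable dense subset of $U$. Let $s_n$ be the time that defines $v_n$. Apply (\ref{upper}) with $\alpha=1$ and $\alpha=2$. Since $\delta_2\sigma-\delta_1\sigma=\sigma(\bar X,u)$, identity (\ref{para}) shows that $\M_{s_n}(v_n)$ is integrable. Let $v$ be a finite rational combination of the $v_n$. By (\ref{para}) and (\ref{sm}), $\M_t(v)$ is an integrable nonnegative supermartingale from the largest of the corresponding times $s_n$ onwards.

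The vector $\Phi(r)^{-1}\sigma^j(\bar X(r),u)$ is continuous in $(r,u)$, and subspaces of $\R^m$ are closed. Hence, almost surely,
\begin{equation}\label{span}
\tilde S(t)=\operatorname{span}\{v_n:s_n<t\}\quad\text{for all }t\in(0,T].
\end{equation}
Finitely many of these vectors form a basis of $\tilde S(t)$. Therefore $\tilde S(r)=\tilde S(t)$ for all $r<t$ sufficiently close to $t$, depending on $\omega$.

\emph{Step 3: the matrix.} Fix $t>0$, and let $\mathcal V$ be the set of $\F_t$-measurable vectors with $\M_t(v)<\infty$ a.s. It contains every $v_n$ with $s_n<t$. Taking $v=w\in\mathcal V$ in (\ref{para}) gives $\M_t(0)=0$. Thus $\mathcal V$ is stable under sums, multiplication by $\F_t$-measurable scalars, and pasting along countable $\F_t$-partitions.

By the parallelogram identity, $\M_t(v,w)=\frac14(\M_t(v+w)-\M_t(v-w))$ is symmetric and bilinear over the rationals on $\mathcal V$. Since $\M_t\ge0$, it satisfies the Cauchy--Schwarz inequality. By locality, it is linear for rational-valued $\F_t$-measurable scalars. It is then linear for all $\F_t$-measurable scalars, because
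\[
|\M_t((c-c')v,w)|\le|c-c'|\,\M_t(v)^{1/2}\M_t(w)^{1/2}.
\]
Let $\pi$ be the orthogonal projection onto $\tilde S(t)$. By (\ref{span}), on each set of a countable $\F_t$-partition the columns of $\pi$ are combinations of finitely many $v_n$, with $\F_t$-measurable coefficients. So they belong to $\mathcal V$. The matrix $M(t)_{ik}=\M_t(\pi e_i,\pi e_k)$ represents $\M_t$ on $\tilde S(t)$, and $M(t)=\pi M(t)\pi\ge0$.

\emph{Step 4: left limits.} Outside one null set, the countably many supermartingales of Step 2 have finite left limits along $\mathbb D$ at all times after their starting times. By polarisation, so do the products $v_n^\T M(r)v_k$. For $r<t$ close to $t$, the matrix $M(r)$ vanishes on $\tilde S(t)^\perp$ and is determined by these products for one fixed basis of $\tilde S(t)$. This proves (a).

Let $N(r)=\M_r(v)$ be one of the supermartingales of Step 2, started before $t$. Letting $r\uparrow t$ in $N(r)\ge\E_rN(t)$ gives $N(t-)\ge N(t)$, since $\F_{t-}=\F_t$. By Fatou's lemma, equality holds whenever the monotone function $\E N(\cdot)$ is continuous at $t$. There are countably many such $v$, and their values are dense in $\tilde S(t)$. This proves (b).

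For (c), by locality we may assume that $\M_s(v)$ is bounded. Then $N(r)=M(r)[v]$, $r\ge s$, is a nonnegative supermartingale. Its right limits along $\mathbb D$ form a right-continuous supermartingale $N^+$ on $[s,T)$. This process satisfies $N^+(s)\le N(s)$ and has left limits $M(r-)[v]$. Let $\rho_n$ announce $\rho$. Optional sampling at $\rho_n\vee s$ and Fatou's lemma give, on $\{\rho>s\}$,
\[
\E_s[M(\rho-)[v]]\le N(s)\le M(s-)[v].
\]
On $\{\rho=s\}$ the assertion is immediate. \hfill$\Box$
\medskip

\noindent\textbf{Proof of Theorem \ref{main}.} Set
\[
\Lambda^0(t)=(\Phi(t)^{-1})^\T M(t)\Phi(t)^{-1},\qquad\Lambda(t)=(\Phi(t)^{-1})^\T M(t-)\Phi(t)^{-1}.
\]
The process $\Lambda$ is adapted, left-continuous and nonnegative definite. Property (i) is Lemma \ref{matrix}(c).

Fix a regular time $s$, and omit it from the notation. Put
\[
\Pi=P+\Lambda^0,\qquad R=q-\Pi\bar\sigma,\qquad G(u)=G(s,u,\Pi),\qquad\sigma(u)=\sigma(\bar X(s),u).
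\]
The columns of $\sigma(u)$ and $\bar\sigma$ lie in $S(s)$. Expanding the squares gives
\begin{equation}\label{algebra}
\begin{split}
&D(s,u,\alpha)+(\alpha^2-1)h-\tfrac12\Lambda^0[\delta_\alpha\sigma]\\
&\qquad=\big(G(\bar u)-h+\langle\bar\sigma,R\rangle\big)-\alpha^2\big(G(u)-h\big)-\alpha\langle\sigma(u),R\rangle .
\end{split}
\end{equation}
By (\ref{upper}), this expression is a.s. nonnegative on a countable dense set of pairs $(u,\alpha)$. By continuity it is nonnegative on all of $U\times\R$. Next, take $v=\Phi^{-1}(\bar\sigma^j+w)$ in (\ref{lower}), where $w$ is the projection of a rational vector onto $S(s)$. By continuity again,
\begin{equation}\label{lower2}
\Lambda^0[w]\ge2\langle w,R^j\rangle+\langle\bar\sigma^j,R^j\rangle\quad\text{for all }w\in S(s),\text{ a.s.}
\end{equation}

Letting $\alpha\to\infty$ in (\ref{algebra}) shows that $G(u)\le h$ for all $u$. Taking $w=0$ in (\ref{lower2}) shows that $\langle\bar\sigma^j,R^j\rangle\le0$ for each $j$. Taking $\alpha=0$ in (\ref{algebra}) shows that
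\[
\big(G(\bar u)-h\big)+\sum_{j=1}^d\langle\bar\sigma^j,R^j\rangle\ge0 .
\]
Each of these $d+1$ terms is nonpositive, so each vanishes. In particular,
\begin{equation}\label{regularmax}
G(\bar u)=\sup_{u\in U}G(u)=h(s)\quad\text{a.s.}
\end{equation}
Replacing $w$ by $cw$ in (\ref{lower2}) and letting $c\to0$ from both sides gives $R^j\perp S(s)$. The case $\alpha=1$ of (\ref{algebra}) is (\ref{strong}) with $\Lambda^0$ in place of $\Lambda$. By Lemma \ref{matrix}(b), $\Lambda(s)=\Lambda^0(s)$ a.s. for all but countably many $s$. This proves (ii).

Finally, outside one null set, (\ref{regularmax}) holds for all $s\in\mathbb D$. Fix $t\in(0,T]$ and let $s\uparrow t$ in $\mathbb D$, with $s<t$. Then $\Lambda^0(s)\to\Lambda(t)$. The processes $\bar X$, $p$, $P$, $h$ and $1_{\{s\le\bar\tau\}}$ are left-continuous. By Assumption \ref{A2}, $G(s,u,P(s)+\Lambda^0(s))$ converges to $G(t,u,P(t)+\Lambda(t))$ uniformly in $u$. This proves (iii). \hfill$\Box$

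\begin{remark}\label{classical}
Theorem \ref{main} also holds for Problem (P) with $\bar\tau\equiv T$, which is Peng's problem. The weak pair built in Lemma \ref{compare} then stops at $T$, and Lemma \ref{weak} holds with the same proof when only $\tau\equiv T$ is allowed. For a general prescribed stopping time the theorem is false, as Example \ref{ex} shows.
\end{remark}

\section{Maximum principle under constraints}

For $i=0,\dots,n$, let $J_i$ be the functional (\ref{cost}) with data $(f_i,g_i,\Psi_i)$. We minimise $J_0$ subject to
\begin{equation}\label{constr}
J_i(u,\tau)\le0,\qquad i=1,\dots,n,
\end{equation}
with the stopping time either prescribed or free. This includes the constraint $\E\Psi(X^u(\tau))\ge0$, whose discretised form is treated in \cite[Section 4]{Y18}. It also includes bounds on $\E\tau$. We use the convexity of the closure of the attainable set, an idea that appears in Pfeiffer \cite{Pf}.

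\begin{theorem}\label{thconstr}
Let $b,\sigma$ and each triple $(f_i,g_i,\Psi_i)$ satisfy Assumptions \ref{A1} and \ref{A2}, and let $(\bar u,\bar\tau)$ be optimal under (\ref{constr}). Then there are $\kappa_0,\dots,\kappa_n\ge0$ with
\[
\sum_{i=0}^n\kappa_i=1,\qquad\kappa_iJ_i(\bar u,\bar\tau)=0\quad(1\le i\le n),
\]
such that the following holds for $(f,g,\Psi)=\sum_i\kappa_i(f_i,g_i,\Psi_i)$. If the stopping time is prescribed, the conclusion of Theorem \ref{fixed} is valid. If it is free, the conclusions of Theorem \ref{main} and Corollary \ref{cor} are valid.
\end{theorem}

\noindent\textbf{Proof:} Let $\mathcal R\subset\R^{n+1}$ be the set of values of $(J_0-J_0(\bar u,\bar\tau),J_1,\dots,J_n)$ over all pairs allowed in the problem, without imposing (\ref{constr}). We show that its closure is convex.

Take two pairs $(u^k,\tau^k)$, $k=1,2$, and $\mu\in(0,1)$. For $0<\delta<T$, replace both controls on $[0,\delta]$ by the same constant. In the free case, also replace $\tau^k$ by $\tau^k\vee\delta$. Let $Y^k$ and $Y^{k,\delta}$ be the vectors of realised costs before and after this change. Then $Y^{k,\delta}\to Y^k$ in $L^1$ as $\delta\to0$. Choose $A_\delta\in\F_\delta$ with probability $\mu$. Following the first modified pair on $A_\delta$ and the second elsewhere defines an allowed pair, with realised cost $1_{A_\delta}Y^{1,\delta}+1_{A_\delta^c}Y^{2,\delta}$. Since $\E_\delta Y^k\to\E Y^k$ in $L^1$, its expectation tends to $\mu\E Y^1+(1-\mu)\E Y^2$.

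By optimality, $\mathcal R$ does not meet the open negative orthant, and so neither does its closure. Separation gives $\kappa\ge0$ with $\sum_i\kappa_i=1$ and $\langle\kappa,r\rangle\ge0$ for all $r\in\mathcal R$. At $(\bar u,\bar\tau)$, this forces $\kappa_iJ_i(\bar u,\bar\tau)=0$ for $i\ge1$. Hence $(\bar u,\bar\tau)$ minimises $\sum_i\kappa_iJ_i$ without constraints, and Section 3 applies. \hfill$\Box$
\medskip

We close with an unconstrained example. It shows that Corollary \ref{cor} cannot be obtained by varying the control and the stopping time separately.

\begin{example}\label{ex}\upshape
Let $U=\{0,1\}$, $d=2$, $\lambda\ge0$ and $|a|<1$. Let $\chi,\psi$ be smooth functions that are bounded together with their derivatives. Put $k(t)=\int_0^t\chi^2dr$, and suppose that $k(T)>1$. Consider
\[
dX=\chi(t)dW^1+\psi(t)u\,dW^2,\qquad X(0)=a,
\]
with $g=\Psi=0$ and
\[
f(t,x,u)=\chi(t)^2\big(8x^2+4k(t)-4\big)+\lambda\psi(t)^2u .
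\]
As in Remark \ref{time}, the state is $(t,X)$. Let $z=1-k(t)-X^2$. We take $\bar u\equiv0$ and let $\bar\tau$ be the first zero of $z$ under this control. Then $0<\bar\tau<T$.

It\^o's formula for $(z^+)^2$ gives, for every pair,
\begin{equation}\label{verify}
\begin{split}
J(u,\tau)=-z(0)^2+\E\Big[(z(\tau)^+)^2&+\int_0^\tau1_{\{z\le0\}}\chi^2(4X^2-4z)dt\\
&+\int_0^\tau\psi^2u\big(\lambda-1_{\{z>0\}}(4X^2-2z)\big)dt\Big].
\end{split}
\end{equation}
Thus $\bar\tau$ is optimal for $\bar u$. Conversely, $\bar X$ and $\bar\tau$ depend only on $W^1$, while $\zeta=X^u-\bar X=\int_0^\cdot\psi u\,dW^2$ has conditional mean zero given $W^1$. Therefore
\[
J(u,\bar\tau)-J(\bar u,\bar\tau)=\E\int_0^{\bar\tau}(8\chi^2\zeta^2+\lambda\psi^2u)dt\ge0 .
\]
So $\bar u$ is optimal for $\bar\tau$, and (\ref{peng}) holds for every $\lambda\ge0$.

We now test the pair with Corollary \ref{cor}. The flow $\Phi$ fixes the second coordinate vector, and the second column of $q$ is zero. Also $p(\bar\tau)=0$, $P(\bar\tau)=0$, and $P_{22}(t)=-16\,\E_t[k(\bar\tau)-k(t)]$ for $t\le\bar\tau$. Writing $\Lambda_*=\Lambda_{22}(\bar\tau)$, conditions (\ref{trans}) and (\ref{jump}) become
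\begin{gather}
\max_{u\in\{0,1\}}\Big\{\tfrac12(\chi^2+\psi^2u)\Lambda_*-4\chi^2\bar X^2-\lambda\psi^2u\Big\}=0\quad\text{at time }\bar\tau,\label{ex1}\\
\psi(t)^2\Big(2\lambda-\E_t\big[\Lambda_*-16(k(\bar\tau)-k(t))\big]\Big)\ge0\quad\text{for a.e. }t<\bar\tau.\label{ex2}
\end{gather}

\emph{Case 1: $\chi=\psi=1$.} Equation (\ref{ex1}) gives
\[
\Lambda_*=\min\{8\bar X(\bar\tau)^2,\ 4\bar X(\bar\tau)^2+\lambda\}.
\]
Letting $t\uparrow\bar\tau$ in (\ref{ex2}) gives $2\lambda\ge\Lambda_*$, that is, $\lambda\ge4\bar X(\bar\tau)^2=4(1-\bar\tau)$. Since $\PP(\bar\tau<\delta)>0$ for every $\delta>0$, the corollary excludes the pair whenever $\lambda<4$. If $\lambda\ge4$, the pair solves Problem (F) by (\ref{verify}), because $4X^2-2z<4$ on $\{z>0\}$. In this family, the corollary therefore gives the exact threshold for optimality.

\emph{Case 2: the reference state is initially free of noise.} Let $T>1$. Suppose that $\chi=0$ on $[0,1]$ and $\chi>0$ on $(1,T]$, while $\psi>0$ on $[0,1)$ and $\psi=0$ on $[1,T]$. Then $\bar\tau>1$, and (\ref{ex1}) gives $\Lambda_*=8\bar X(\bar\tau)^2$. From $\E\bar X(\bar\tau)^2=a^2+\E k(\bar\tau)$ and $\bar X(\bar\tau)^2=1-k(\bar\tau)$, we get $\E k(\bar\tau)=(1-a^2)/2$. For $t<1$, condition (\ref{ex2}) then reads
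\[
\lambda\ge6a^2-2 .
\]
This excludes the pair for small $\lambda$ when $a^2>1/3$.

In Case 2 the exclusion depends on part (i) of Theorem \ref{main}. Indeed, the pair is optimal when $U$ is reduced to $\{0\}$. The process $\Lambda$ constructed for that problem vanishes on $(0,1]$, where $q=0$ and $P_{22}\le0$, and the control has no effect after time $1$. That process therefore satisfies (ii) and (iii) for $U=\{0,1\}$ and every $\lambda\ge0$.
\end{example}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A2}, Peng's maximum principle holds for a cost paid at a prescribed stopping time, with no discretisation. When the stopping time is optimised as well, a stronger principle holds, even for degenerate diffusions and nonconvex control domains. The second-order adjoint process acquires a nonnegative correction. At an interior stopping time this correction satisfies a transversality condition, and the supermartingale property carries it back to earlier times. Both principles extend to finitely many inequality constraints in expectation. The proof of the stronger principle uses the invariance of the problem under changes of clock and of driving Brownian motion. It does not cover coefficients that depend on the noise other than through the state.

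\end{document}
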